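# Model Generators Compared over All Small Symmetric Encodings — Learning Is Indispensable

Claude

*Autonomous unpublished manuscript*

## Abstract

Lierler and Truszczynski described solvers for answer-set programming and the logic PC(ID) by transition systems, and proposed to compare them as proof systems. Such a comparison fixes the input theory, although a user is free to write another one. We compare solvers with and without learning when the latter may use any *symmetric* encoding, that is, one invariant under renaming the elements of the instance.

We construct $n$-vertex graphs that a learning solver with well-chosen decisions proves not 3-colorable in polynomially many steps, using the direct encoding. Without learning, every symmetric encoding of polynomial size needs $2^{\Omega(\sqrt{n\log n})}$ steps on these graphs. The bound allows backjumping, unfounded sets, and all monotone propagators computed by symmetric counting circuits of polynomial size. Among constraint satisfaction problems with a finite template, this separation holds exactly for those that Datalog cannot solve. For theories without counting we give a second separation, quasi-polynomial against exponential, that covers symmetric encodings of any size.

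## 1 Introduction

Solving a problem with a model generator involves two choices. One chooses an encoding of the problem, and one chooses a solver to run on it. In this paper we ask how far the first choice can make up for the second.

Building on the work of Nieuwenhuis et al. (2006), Lierler and Truszczynski (2011) introduced SM(ASP), a formalism that contains clausal logic, answer-set programming (ASP) and the total fragment of the logic PC(ID). They gave two transition systems for it. The first uses propagation and backtracking, and captures SMODELS. The second adds backjumping and learning, and captures CMODELS, CLASP and MINISAT(ID). They suggested measuring the strength of such systems by the lengths of their shortest refutations.

For a fixed formula, learning can shorten refutations exponentially (Beame et al. 2004). This leaves open whether learning is needed to solve a *problem*. The formula might be a poor encoding, and auxiliary atoms, redundant constraints, inductive definitions or special propagators might supply whatever the solver would have learned.

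To exclude this for all polynomial-size encodings of 3-colorability, one would have to prove $\mathrm P\ne\mathrm{NP}$. Indeed, unit propagation can evaluate any circuit on a completely specified instance. We therefore consider encodings that are invariant under renaming the elements of the instance. They include the groundings of all function-free programs and first-order theories with definitions that compare those elements only for equality.

We prove three results.

1. For solvers that do not learn, unfounded sets and backjumping can be replaced by modeling. After a symmetric change of encoding, plain DPLL simulates them with polynomial overhead (Proposition 2).
2. Learning cannot be replaced by symmetric encodings of polynomial size, even when they come with propagators that count. This holds for every finite-template constraint satisfaction problem that Datalog does not solve. For the hard instances we also determine, up to a constant factor, how long the learned clauses must be (Proposition 3).
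3. For theories without counting, such as those of SM(ASP), there is a separation with no assumption on the size of the symmetric encoding (Proposition 4).

The second is our main result. It shows that the gap between the two transition systems survives when the weaker solver gets the best encoding in a broad class and the stronger one gets the most obvious encoding. As usual in proof complexity, the upper bounds assume well-chosen decisions, and the lower bounds hold for every decision strategy.

## 2 Preliminaries

We recall the notions we need from Lierler and Truszczynski (2011) and fix terminology for problems. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

**Abstract DPLL.** The dual of a literal $l$ is $\bar l$. For a clause or set of literals $C$, the set of the duals of its literals is $\overline C$. A *record* is a sequence of distinct literals, some marked by $\Delta$ as *decision* literals. For a set $F$ of clauses, the nodes of the graph $\mathrm{DP}_F$ are the records and *FailState*. Four rules give its edges.

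- *Unit Propagate* appends $l$ to $M$ if $C\vee l\in F$ and $\overline C\subseteq M$.
- *Decide* appends an unassigned literal as a decision.
- *Backtrack* replaces an inconsistent record $P\,l^\Delta Q$, in which $l$ is the last decision, by $P\,\bar l$.
- *Fail* leads from an inconsistent record without decisions to *FailState*.

**SM(ASP).** A theory $[F,\Pi]$ consists of a set $F$ of clauses and a nondisjunctive program $\Pi$, whose bodies may use double negation. We write $\Pi^{cl}$ for the rules read as clauses. For a body $B$, we write $s(B)$ for the corresponding set of literals and $B^{pos}$ for its atoms that are not under negation. The program $\Pi^o$ extends $\Pi$ by $a\leftarrow\mathit{not}\ \mathit{not}\ a$ for each atom $a$ of the theory that heads no rule. A *model* of $[F,\Pi]$ is a complete consistent set of literals that satisfies $F$ and whose atoms form an answer set of $\Pi^o$.

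A set $U$ of atoms is *unfounded* on a consistent set $M$ if each body $B$ of a rule of $\Pi^o$ with head in $U$ satisfies $\overline{s(B)}\cap M\ne\emptyset$ or $B^{pos}\cap U\ne\emptyset$. The graph $\mathrm{SM(ASP)}_{F,\Pi}$ extends $\mathrm{DP}_{F\cup\Pi^{cl}}$ by the rule *Unfounded*, which appends $\neg a$ for an atom $a$ of such a set.

**Problems and Instances.** An *instance* is a structure $A$ with domain $[n]$ over a fixed finite relational vocabulary. The *input atoms* are the ground atoms of this vocabulary. By $I(A)$ we denote the set of all input literals, positive and negative, that are true in $A$.

For a finite structure $T$, the problem $\mathrm{CSP}(T)$ asks whether $A$ has a homomorphism to $T$. The template $T$ has *bounded width* if a Datalog program defines the no-instances. For instance, 3-colorability is $\mathrm{CSP}(K_3)$, and $K_3$ does not have bounded width (Feder and Vardi 1998).

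The *direct encoding* of $\mathrm{CSP}(T)$ has atoms $\mathit{val}(u,t)$ for $u\in[n]$ and $t\in T$. Its clauses give each $u$ exactly one value. For every input atom $R(u_1,\dots,u_j)$ and every $(t_1,\dots,t_j)\notin R^T$, it also has the clause
$$\neg R(u_1,\dots,u_j)\vee\neg\mathit{val}(u_1,t_1)\vee\dots\vee\neg\mathit{val}(u_j,t_j).$$

## 3 Symmetric Encodings: a common setting for theories and propagators

We describe a theory together with its propagators by the partial assignments that they recognize as conflicting.

**Definition 1.** A *checker* over a finite set of atoms is a Boolean circuit with one input gate for each literal. Every other gate computes a function of the number of its true inputs. A set of literals is *accepted* if the output is true when exactly the literals of that set are switched on. We require monotonicity: every consistent superset of an accepted consistent set is accepted.

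The *models* of a checker are the complete consistent sets that it does not accept. Its *size* is its number of gates. A checker is *plain* if all its non-input gates are conjunctions and disjunctions.

**Definition 2.** An *encoding* of a problem on $[n]$ is a checker whose atoms include the input atoms, and such that $A$ is a yes-instance exactly when some model contains $I(A)$. It is *symmetric* if the action of the symmetric group $S_n$ on the input atoms extends to an action on all atoms and gates. This action must preserve wires and gate functions, fix the output, and move each input gate with its literal.

Fix an encoding and an instance $A$. For a set $\Gamma$ of clauses, a consistent set of literals is a *$\Gamma$-nogood* if it is accepted, contains the dual of a member of $I(A)$, or contains $\overline C$ for some $C\in\Gamma$.

Lierler and Truszczynski guard *Backjump* and *Learn* by entailment. They point out that a proof system requires conditions that can be verified efficiently. We use the conditions provided by conflict analysis.

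Each non-decision literal of a record carries a *reason*, which is a set of earlier literals. A set $X$ of literals of the record *yields* $l$ if $l\in X$, or if $l$ is a non-decision literal of the record and $X$ yields every member of its reason. We call $X$ a *conflict set* if it yields an atom and its negation.

States are pairs $M\|\Gamma$ and *FailState*. The rules are as follows.

- *Decide* and *Fail* are as before, with *Decide* applied to consistent records only.
- *Propagate*: $M\|\Gamma\Longrightarrow M\,l\|\Gamma$ if $M$ is consistent, $R\subseteq M$, and $R\cup\{\bar l\}$ is a $\Gamma$-nogood. The reason of $l$ is $R$.
- *Backjump*: $P\,l^\Delta Q\|\Gamma\Longrightarrow P\,l'\|\Gamma$ if $R\subseteq P$, the literal $\bar{l'}$ occurs in $l^\Delta Q$, and $R\cup\{\bar{l'}\}$ is a conflict set. The reason of $l'$ is $R$.
- *Learn* adds a clause $C$ to $\Gamma$ if $\overline C$ is a conflict set of the current record or of an earlier one.
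- *Restart* replaces the record by one of its prefixes, and *Forget* removes a clause from $\Gamma$.

A *run* is a sequence of such steps from $\emptyset\|\emptyset$. A *refutation* of $A$ is a run that ends in *FailState*. For instance, *Backtrack* is the case $l'=\bar l$, $R=P$ of *Backjump*.

Call an SM(ASP) theory symmetric if the action of $S_n$ on the input atoms extends to an action on all its atoms that preserves $F$ and $\Pi$. We assume that input atoms head no rules.

**Proposition 1.** *Every SM(ASP) theory $[F,\Pi]$ has a plain checker of polynomial size with the same models. Each Unit Propagate or Unfounded edge of $\mathrm{SM(ASP)}_{F\cup I(A),\Pi}$ that leaves a consistent record is a Propagate step for this checker. If the theory is symmetric, so is the checker.*

The direct encoding is symmetric. So is the grounding of any function-free program that compares elements of $[n]$ only for equality. Such a program may also use numerical arguments of polynomial range, on which $S_n$ acts trivially. Adding the completion, with its atoms for rule bodies, preserves symmetry.

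Checkers that are not plain cover much more. Counting gates express cardinality constraints. Any monotone conflict test definable in fixed-point logic with counting gives a symmetric checker of polynomial size (Anderson and Dawar 2017). This logic can define the size of a maximum matching and the feasibility of a linear program (Anderson et al. 2015).

## 4 Backjumping and Unfounded Sets as Modeling Choices

We first show that, apart from learning, the rules that the SM(ASP) systems add to DPLL can be traded for a change of encoding.

**Proposition 2.** *For every plain symmetric encoding of size $s$ there is a symmetric set $F'$ of clauses, of size $O(s^2)$, that encodes the same problem and has the following property. If $A$ has a refutation of length $L$ without Learn, then $\mathrm{DP}_{F'\cup I(A)}$ has a path of length $O(sL)$ from $\emptyset$ to FailState.*

The proposition applies to any priorities on the rules. In particular, it covers both the eager and the lazy use of *Unfounded*.

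## 5 Learning Cannot Be Replaced by Symmetric Modeling

We now state the main result. Its constants depend only on $T$.

**Proposition 3.** *Let $T$ be a finite structure that does not have bounded width. There is $\varepsilon>0$ such that, for all sufficiently large $n$ and every integer $\ell$ with $1/\varepsilon\le\ell\le n^{1/3}$, some no-instance $A$ of $\mathrm{CSP}(T)$ on $[n]$ has these properties.*

*(a) Under the direct encoding, $A$ has a refutation of length $n2^{O(\ell)}$ whose learned clauses have $O(\ell)$ literals.*

*(b) Let $c$ and $r$ be positive integers with $cr\le\varepsilon\ell$. Under every symmetric encoding of $\mathrm{CSP}(T)$ of size at most $n^c$, every refutation of $A$ whose learned clauses have at most $r$ literals has length at least*
$$2^{\varepsilon\sqrt{n\ell}/c}.$$

For instance, take $T=K_3$ and $\ell=\lceil\log n\rceil$. The refutation in (a) has polynomial length and learns clauses of length $O(\log n)$. For each fixed $c$, part (b) rules out short refutations that learn nothing, and also those that learn only clauses of length $o(\log n)$. Without *Learn*, even symmetric encodings of size $n^{\lfloor\varepsilon\ell\rfloor}$ need $2^{\Omega(\sqrt{n/\log n})}$ steps.

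If $T$ has bounded width, we can read the ground Datalog rules as clauses and add the negation of the goal. This symmetric encoding has polynomial size, and propagation alone refutes every no-instance. We obtain a dichotomy.

**Corollary 1.** *For every finite structure $T$, exactly one of the following holds.*

*(a) $T$ has bounded width. Some polynomial-size symmetric encodings of $\mathrm{CSP}(T)$ give all no-instances polynomial-length refutations without Decide or Learn.*

*(b) $T$ does not have bounded width. Some no-instances have polynomial-length refutations under the direct encoding, but without Learn they need $2^{\Omega(\sqrt{n\log n})}$ steps under every polynomial-size family of symmetric encodings.*

The hard instance represents a long chain of linear deductions, in which each intermediate value is hidden as a sum of $\ell$ variables. A learning solver records each value by $2^{O(\ell)}$ clauses and then reuses it. A gate of a small symmetric encoding is tied to too few variables to refer to such a sum. To reason about an unknown encoding, we take one of its models on a similar yes-instance and use that model to answer the decisions of the solver.

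**Remark 1.** The size bound in Proposition 3(b) is optimal up to the constant in the exponent. Extend the direct encoding by an atom for each clause of length $O(\ell)$. Add clauses that derive the atoms of the initial clauses and of the true input literals, simulate resolution steps, and forbid the atom of the empty clause. The result is symmetric, has size $n^{O(\ell)}$, and refutes $A$ by propagation.

For plain encodings, a different problem gives a separation that needs no size bound. Let $n$ be divisible by 6. An instance of the problem *Half* is a set $U\subseteq[n]$, and the question is whether $|U|\le n/2$.

**Proposition 4.** *Consider the instances of Half with $|U|=2n/3$.*

*(a) Some symmetric clausal encoding of size $2^{(\log n)^{O(1)}}$ gives each of them a refutation of length $2^{(\log n)^{O(1)}}$.*

*(b) Suppose that one of them has a refutation of length $L$ under a plain symmetric encoding of size $s$, with learned clauses of at most $r$ literals, where $r\ge1$. Then $(r+\log L)\log s=\Omega(n)$.*

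Thus, without *Learn*, every symmetric SM(ASP) theory for *Half* either has size $2^{\Omega(\sqrt n)}$ or needs that many steps on these instances.

## 6 Related Work and Discussion

Ben-Sasson et al. (2004) separated tree-like from general resolution nearly optimally, using formulas in which each variable of a chain of deductions is replaced by several. Esteban et al. (2004) obtained separations for tree-like resolution with bounded conjunctions. Beame et al. (2004) separated DPLL from clause learning, and Samar et al. (2026) did so for a deterministic learning solver. Gebser and Schaub (2006) separated tableau systems for ASP. Each of these results concerns particular formulas or programs.

Our upper bounds come from resolution refutations. By Pipatsrisawat and Darwiche (2011), they carry over with polynomial overhead to restarting solvers that give propagation priority and learn asserting clauses.

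Pitassi and Santhanam (2010) studied simulations between proof systems that may first transform the formula. Our question is a symmetric variant of theirs. Bessiere et al. (2009) characterized by monotone circuits the propagators that have small clausal decompositions, and Proposition 2 uses their translation. Their lower bounds concern partially specified inputs, whereas our instances are completely specified.

The closest earlier works are those of Grädel et al. (2019) and Atserias and Ochremiak (2019). The former characterize proof systems of bounded width or degree up to logically definable changes of encoding. The latter show that bounded width governs the proof complexity of standard encodings of CSPs. Our instances have refutations of logarithmic width and polynomial size, and we bound the length of a search that uses arbitrary symmetric auxiliary atoms and propagators. Symmetry plays a similar role in the lower bounds for linear programs of Atserias et al. (2019).

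Several ingredients of the proofs are borrowed.

- The paired instances follow Cai et al. (1992), in the form for linear equations developed by Atserias et al. (2009) and Atserias and Dawar (2019).
- Equations on expanders go back to Urquhart (1987). Grohe et al. (2023) used layered expanding systems to bound the number of Weisfeiler–Leman iterations.
- Lemma 2 adapts the Prover–Delayer game of Pudlák and Impagliazzo (2000). Riis (2001) answered the queries of a tree-like refutation from a model on another domain.
- Lemma 5 adapts the bijective game of Hella (1996) to circuits with supports, as in Anderson and Dawar (2017).
- Proposition 4(a) is a consequence of a theorem of Maciel et al. (2002).

Our lower bounds do not cover encodings that use a linear order on the instance, preprocessors that break symmetry, or propagation by Gaussian elimination. The size bound in Proposition 3 refers to one theory for all instances on $[n]$, so it does not cover instance-dependent grounding with terms of unbounded depth.

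## 7 Conclusions

We compared the transition systems for SM(ASP) while letting the encoding vary. In the absence of learning, unfounded sets and backjumping can be traded for a polynomially larger symmetric encoding. Learning admits no such trade for any finite-template constraint problem beyond Datalog, even with the help of counting propagators. We do not know whether the exponent in Corollary 1 can be raised to $n^{1-o(1)}$, or whether a separation for encodings of any size holds in the presence of counting gates.

## Appendix: Proofs

### A.1 Proofs of Results from Sections 3 and 4

*Proof of Proposition 1.* Let $j$ be the number of atoms. For each atom $a$, let $u_0(a)$ be the empty conjunction, and let
$$u_{i+1}(a)=\bigwedge_{(a\leftarrow B)\in\Pi^o}\Big(\bigvee_{l\in\overline{s(B)}}l\ \vee\bigvee_{a'\in B^{pos}}u_i(a')\Big).$$
On a consistent set of literals, the sets $\{a: u_i(a)\text{ is true}\}$ decrease and reach the greatest unfounded set by stage $j$. The output is the disjunction of all gates $a\wedge u_j(a)$ and $\bigwedge\overline C$, where $C\in F\cup\Pi^{cl}$.

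A complete consistent set is not accepted exactly when it satisfies $F\cup\Pi^{cl}$ and none of its true atoms lies in an unfounded set. By the characterization of answer sets through unfounded sets (Lee 2005), these are the models of $[F,\Pi]$.

If *Unit Propagate* or *Unfounded* appends $l$ to a consistent record $M$, then $M\cup\{\bar l\}$ is a nogood. The gates are named by atoms, rules, clauses and stage numbers, so an action on the theory extends to them. ∎

Fix an encoding and an instance. For a set $X$ of literals, put $t_\Gamma(X)=0$ if $X$ is inconsistent and $t_\Gamma(X)=1$ if $X$ is a $\Gamma$-nogood. Otherwise put
$$t_\Gamma(X)=\min_a\big(t_\Gamma(X\cup\{a\})+t_\Gamma(X\cup\{\neg a\})\big),$$
where $a$ ranges over the atoms unassigned by $X$ and $\min\emptyset=\infty$.

This is the least number of leaves of a decision tree that refutes $X$. Consistent supersets of nogoods are nogoods, so restricting a tree shows that $t_\Gamma(X)$ does not increase when $X$ or $\Gamma$ grows. Also, $t_\Gamma(X)\le t_\Gamma(X\cup\{l\})+t_\Gamma(X\cup\{\bar l\})$ for every literal $l$.

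**Lemma 1.** *Let $\Gamma$ contain all clauses learned in a run of $L$ steps, and let $X$ be a conflict set of its last record. Then $t_\Gamma(X)\le L$.*

*Proof.* For a non-decision literal $l$, let $R^*(l)$ be the set of literals that precede $l$ and are yielded by its reason. We maintain weights $w(l)$ such that
$$t_\Gamma(R^*(l)\cup\{\bar l\})\le w(l),$$
and such that the total weight of the record is at most the number of steps taken.

Suppose such weights are given. Let $X$ be a conflict set and $P$ a prefix of the record. Let $X_P$ consist of $X$ and the literals of $P$ that $X$ yields. Add to $X_P$ the other literals that $X$ yields, in the order of the record. Just before $l$ is added, the current set $X'$ contains $R^*(l)$, so $t_\Gamma(X')\le w(l)+t_\Gamma(X'\cup\{l\})$. The final set is inconsistent. Hence
$$t_\Gamma(X_P)\le\text{the total weight of the literals after }P.\tag{1}$$

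We now define the weights. A literal appended by *Propagate* gets weight 1. For *Backjump*, apply (1) to $X=R\cup\{\bar{l'}\}$. Since $\bar{l'}$ comes after $P$, we have $X_P=R^*(l')\cup\{\bar{l'}\}$. Thus $l'$ may take the total weight of the discarded literals. No other rule appends a non-decision literal. The lemma is (1) with $P$ empty. ∎

*Proof of Proposition 2.* Introduce an atom for each non-input gate. The clauses of $F'$ say that each input of a disjunction implies that gate, that the inputs of a conjunction jointly imply that gate, and that the output is false. This set is symmetric.

A model of the checker extends to a model of $F'$ by the values of the gates. Conversely, a model of $F'$ makes true the atom of every gate that evaluates to true, so its restriction is not accepted.

The empty set is a conflict set of the record that precedes *FailState*. By Lemma 1, $t_\emptyset(\emptyset)\le L$. Traverse a corresponding tree by *Decide* and *Backtrack*. At each leaf, $O(s)$ applications of *Unit Propagate* make the record inconsistent. ∎

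### A.2 Tools for the Lower Bounds

An *$(r,d)$-defense* is a sequence $\mathcal A_0\subseteq\dots\subseteq\mathcal A_d$ of nonempty families of consistent sets of literals with three properties.

- **(D1)** No member of $\mathcal A_d$ is a $\emptyset$-nogood.
- **(D2)** If $\alpha\in\mathcal A_i$, $i<d$ and $\bar l\notin\alpha$, then some member of $\mathcal A_{i+1}$ contains $\alpha\cup\{l\}$.
- **(D3)** If a set of at most $r$ literals is contained in a member of $\mathcal A_d$, then it is contained in a member of $\mathcal A_0$.

**Lemma 2.** *If there is an $(r,d)$-defense, every refutation whose learned clauses have at most $r$ literals has length at least $2^d$.*

*Proof.* Let the refutation have length $L$ and learn $C_1,\dots,C_j$, in this order. Let $C_{j+1}$ be empty. Take the least $m$ such that $\overline{C_m}$ is contained in a member of $\mathcal A_d$, and put $\Gamma=\{C_1,\dots,C_{m-1}\}$.

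By (D1) and the choice of $m$, no member of $\mathcal A_d$ is a $\Gamma$-nogood. Downward induction on $i$, using (D2) for both literals of the atom chosen, gives $t_\Gamma(\alpha)\ge2^{d-i}$ for $\alpha\in\mathcal A_i$. By (D3), $\overline{C_m}\subseteq\alpha$ for some $\alpha\in\mathcal A_0$. Lemma 1, applied to the initial part of the run that produced the conflict set $\overline{C_m}$, gives $L\ge t_\Gamma(\overline{C_m})\ge t_\Gamma(\alpha)\ge2^d$. ∎

A set $S\subseteq[n]$ *supports* an atom or gate if every even permutation that fixes $S$ pointwise fixes that atom or gate. We use the following consequence of Theorem 5.2B of Dixon and Mortimer (1996).

*Theorem on Supports.* Let $n>8$ and $1\le j\le n/4$. If an object has fewer than $\binom nj$ images under an action of $S_n$, then some set of fewer than $j$ points supports it.

### A.3 Proof of Proposition 3

We use the characterization of bounded width due to Barto and Kozik (2014), in the form given by Barto et al. (2017). A *primitive positive* formula is an existentially quantified conjunction of atomic formulas, possibly including equalities.

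*Theorem on Unbounded Width.* If $T$ does not have bounded width, there is a prime $p$ with the following property. For every finite set of relations on $\mathbb Z_p$ given by linear equations, there are $q\ge1$ and maps $\varphi:T^q\to\mathbb Z_p$ and $\psi:\mathbb Z_p\to T^q$ such that, for each relation $R$ in the set, a primitive positive formula over $T$ defines a relation $R'$ on $T^q$ with $\varphi(R')\subseteq R$ and $\psi(R)\subseteq R'$.

We apply it to all equations in at most four variables. All equations below are over $\mathbb Z_p$.

**Lemma 3.** *For every sufficiently large $D$ there is a system $\Phi$ of $O(D^2)$ equations such that:*

*(a) each equation has at most 7 variables, and each variable occurs in at most 7 equations;*

*(b) one equation is $x^*=1$, and the others express each variable, in some order, as a possibly empty sum of earlier variables;*

*(c) some strategy answers any sequence of at most $D$ queries for values of variables without falsifying an equation.*

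*Proof.* For some $\eta>0$ and all large $m$, there is a 6-regular bipartite graph with $m$ vertices on each side in which every left set $J$ with $|J|\le\eta m$ has at least $4|J|$ neighbors (Hoory et al. 2006). Counting edges shows that at least $2|J|$ of them have exactly one neighbor in $J$.

Take $m=\lceil2D/\eta\rceil$ and variables $x_{i,j}$ for $0\le i\le2D+1$ and $j\in[m]$. The system has:

- the *bottom* equations $x_{0,j}=0$;
- for $1\le i\le 2D+1$, the *middle* equations of layer $i$, namely $x_{i,j}=\sum_{j'}x_{i-1,j'}$, where $j'$ ranges over the neighbors of $j$;
- the *top* equation $x_{2D+1,1}=1$.

Parts (a) and (b) are immediate.

Let $\sigma$ be a formal linear combination of the middle and top equations. Its *scope* is the set of variables with nonzero coefficient in the resulting equation. Let $J_i$ index the middle equations of layer $i$ that it uses, let $J_0=\emptyset$, and put $\|\sigma\|=\sum_i|J_i|$. If $\|\sigma\|\le2D$, the scope has at least $2|J_i|-|J_{i-1}|$ variables in layer $i-1$. Summing over $i$ shows that it has at least $\|\sigma\|$ variables.

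For a set $Y$ of at most $D$ variables, let $\Sigma(Y)$ consist of the combinations with $\|\sigma\|\le D$ and scope in $Y$. By the bound just proved, $\Sigma(Y)$ is a vector space and $\Sigma(\emptyset)=\{0\}$.

The strategy keeps all of $\Sigma(Y)$ satisfied, where $Y$ is the set of variables queried so far. Let $x$ be a new query. If some $\sigma\in\Sigma(Y\cup\{x\})$ has $x$ in its scope, the strategy answers so as to satisfy $\sigma$. This satisfies the whole space, which is spanned by $\sigma$ and $\Sigma(Y)$. Otherwise it answers 0. Thus no middle or top equation is falsified.

It remains to consider the bottom equations. Let $Y$ be the final set of queries. An equation used by some member of $\Sigma(Y)$ is used by at least half of its members. So at most $2D$ middle equations are used in all, and some layer $i\ge1$ has none of its middle equations used.

Every combination that forced an answer therefore splits into a part on the variables below layer $i$ and a part on the remaining variables. The first part belongs to the same space and has right-hand side 0. By induction over the queries, all answers below layer $i$ are 0. In particular, this holds in layer 0. ∎

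**The system $\Psi$.** There is $h\in(0,1]$ such that, for every large $\ell$, some simple 3-regular graph $H$ on $8\ell$ vertices has at least $h|S|$ edges leaving each set $S$ of at most $4\ell$ vertices (Bollobás 1988). Orient its edges arbitrarily, and put $\theta=\lfloor h\ell/40\rfloor$.

If at most $2\theta$ edges are deleted, the components with at most $4\ell$ vertices contain together at most $4\theta/h\le\ell/10$ vertices. The other vertices form one component, which we call *giant*.

For each variable $x$ of $\Phi$, introduce $\ell$ variables called the *ports* of $x$. For each equation $e$ of $\Phi$, written as $\sum\lambda_xx=b_e$, take a copy $H_e$ of $H$ with a new variable for each edge. Attach the ports of the variables of $e$ to distinct vertices of $H_e$. Each vertex $v$ gives the equation
$$\sum_{y\text{ leaves }v}y-\sum_{y\text{ enters }v}y+\lambda_xy_v=b_v.$$
The last term on the left is present only if a port $y_v$ of some $x$ is attached to $v$. We put $b_v=b_e$ at one vertex of $H_e$ and $b_v=0$ at the others.

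These equations form the system $\Psi$, which we write as $\Lambda y=b$. Each has three or four variables. The equations of $H_e$ add up to $e$, with every $x$ replaced by the sum of its ports.

**The instances.** For any right-hand side $b'$, form a system with unknowns $\xi(y,a)$, where $y$ is a variable of $\Psi$ and $a\in\mathbb Z_p$. It has the equations
$$\xi(y,a+1)-\xi(y,a)=1.\tag{2}$$
For each vertex $v$, with equation $\sum_i\lambda_iy_i=b'_v$, and each solution $(a_i)$ of that equation, it also has
$$\textstyle\sum_i\lambda_i\,\xi(y_i,a_i)=0.\tag{3}$$
Equations (2) and (3) imply that the values $y_i=-\xi(y_i,0)$ satisfy the equation of $v$. If $b'=0$, then $\xi(y,a)=a$ is a solution.

Build a structure $A(b')$ by replacing each unknown by a tuple of $q$ elements and each equation by a copy of its primitive positive formula. Quantified variables become new elements, relational atoms become facts, and equalities identify elements. We may assume that equalities involve only free variables. We name the new elements for (3) by $v$ and all the $a_i$ except the last, so their names do not depend on $b'$. The map $\psi$ shows that $A(0)$ is a yes-instance. The map $\varphi$ and Lemma 3(b) show that $A(b)$ is a no-instance.

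A vector $z$ of values for the variables of $\Psi$ acts as a *shift*. It sends the tuple $\xi(y,a)$ to $\xi(y,a-z_y)$ and changes the names of the new elements accordingly.

The identifications are invariant under shifts and independent of $b'$, because any two coordinates of a solution $(a_i)$ can be chosen freely. For the same reason, a class of identified elements that involves two different variables contains one coordinate of $\xi(y,a)$ for some $y$ and all $a$. Such a class is fixed by every shift. Thus all structures $A(b')$ have the same domain, and the image of an element under $z$ depends on at most four coordinates of $z$.

The facts arising from (2) are invariant under shifts. The set $A_v(b'_v)$ of facts arising from $v$ satisfies
$$z\cdot A_v(b'_v)=A_v\big(b'_v-(\Lambda z)_v\big).\tag{4}$$

Add an isolated duplicate of each element, shifted in the same way. Every shift is now an even permutation. There are $O(D^2\ell)$ elements. Choose $D=\Theta(\sqrt{n/\ell})$ so that there are at most $n$, and fill the domain up to $[n]$ with isolated elements fixed by all shifts. Put $A=A(b)$.

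*Proof of Proposition 3(a).* First use the $O(n)$ facts of $A$ to resolve the input atoms out of the corresponding clauses.

For a variable $x$ of $\Phi$, consider the maps $f$ into $T$ defined on the elements of the tuples $\xi(y,0)$, where $y$ is a port of $x$. Let $\Gamma_x$ contain the clause $\bigvee_u\neg\mathit{val}(u,f(u))$ for each such $f$ with $\sum_y\varphi(f(\xi(y,0)))\ne0$.

Take the variables in the order of Lemma 3(b), and let $e$ define $x$. The part of $A$ arising from the vertices, edges and ports of $H_e$ has $O(\ell)$ elements. Any homomorphism from this part to $T$ gives port sums that satisfy $e$. So $\Gamma_x$ follows from the clauses for this part and the sets $\Gamma_{x'}$ for the other variables $x'$ of $e$.

These clauses have $O(\ell)$ atoms in all. Resolution over these atoms therefore derives a subclause of every member of $\Gamma_x$ in $2^{O(\ell)}$ steps. In the same way, the equation $x^*=1$ gives the empty clause. We obtain a resolution refutation of length $n2^{O(\ell)}$ with clauses of length $O(\ell)$.

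To simulate a resolution step with resolvent $C$, decide the literals of $\overline C$, propagate the pivot atom and its negation, learn $C$, and restart. For the empty resolvent, apply *Fail* after the two propagations. ∎

**Positions.** Let $Y$ be a set of at most $\theta D/49$ variables of $\Psi$. Call an equation $e$ of $\Phi$ *heavy* if $Y$ contains more than $\theta$ of the edges and ports of $H_e$, and *light* otherwise. At most $7|Y|/\theta$ equations are heavy, so they have at most $D$ variables in all.

Suppose we are given values for $Y$, and a play of the strategy of Lemma 3 in which exactly the variables of the heavy equations have been queried. For a set $W$ of at most $\theta$ variables, let $Z(W)$ be the set of vectors $z$ such that:

1. $z$ takes the given values on $Y$;
2. for each queried $x$, the ports of $x$ sum to the answer for $x$;
3. every vertex whose equation $z$ violates lies in the giant component of $H_e-(Y\cup W)$ for some light $e$.

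We call these data a *position* if $Z(\emptyset)\ne\emptyset$. The *initial position* has $Y=\emptyset$.

**Lemma 4.** *Consider a position, and let $W\subseteq W'$ with $|W'|\le\theta$.*

*(a) $Z(W')$ is a nonempty affine subspace of $Z(W)$. Every $z\in Z(W)$ agrees on $W$ with a member of $Z(W')$.*

*(b) Let $z\in Z(W)$ and $|Y\cup W|\le\theta D/49$. There is a position on $Y\cup W$, with the values given by $z$, whose spaces $Z'$ satisfy $Z'(V)\subseteq Z(V)$ whenever $|V|\le\theta$.*

*Proof.* (a) The three conditions are linear equations on $z$, and giant components shrink as edges are deleted. This gives the inclusion.

Let $z\in Z(W)$. In each light $H_e$, choose a vertex $u$ of the giant component for $W'$. Every other violated vertex $v$ of $H_e$ is joined to $u$ by a path that avoids $Y\cup W$. Sending a suitable amount of flow along this path repairs $v$ and affects no other equation except that of $u$. Doing so for all such $v$ gives a member of $Z(W')$. The case $W=\emptyset$ shows that $Z(W')$ is nonempty.

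(b) Put $Y'=Y\cup W$, and query the unqueried variables of the equations that become heavy. Let $x$ be one of them. All equations containing $x$ were light, so at most $2\theta$ ports of $x$ lie in $Y'$. At most $7\ell/10$ of its ports are attached to a vertex outside the giant component of some $H_e-Y'$. Since $2\theta+7\ell/10<\ell$, some port has neither property. Change $z$ at this port to make the sum equal the answer for $x$.

After these changes, all violated vertices still lie in the giant components of the graphs $H_e-Y'$ with $e$ previously light. Suppose $e$ has become heavy. The port sums satisfy $e$, so the errors at the vertices of $H_e$ add up to 0. Collecting them at one vertex as in (a) removes them all. Thus $Z'(\emptyset)\ne\emptyset$. The inclusions hold because each of the three conditions has become stronger. ∎

Now fix a symmetric encoding of size at most $n^c$, and put $k=8c$. We choose $\varepsilon$ so small that $H$ exists and $cr\le\varepsilon\ell$ implies $2rk\le\theta$.

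Since $2c\le n^{1/3}$, we have $\binom n{2c}>n^c$. So every atom and gate is supported by fewer than $2c$ elements. Shifts are even, so each atom or gate $g$ has a set $W_g$ of at most $k$ variables such that $z\cdot g$ depends only on the restriction of $z$ to $W_g$. Shifts commute, so we can choose $W_g$ to be constant on each orbit under shifts. For a literal we use the set of its atom.

Fix a model $N\supseteq I(A(0))$. The *forced set* of a position is
$$\alpha=\{l:\ z\cdot l\in N\text{ for all }z\in Z(W_l)\}.$$

**Lemma 5.** *A forced set is consistent, contains $I(A)$, and is not accepted by the checker.*

*Proof.* Consistency follows from $Z(W_l)\ne\emptyset$.

Let $a$ be an input atom and $z\in Z(W_a)$. By (4), $a$ is a fact of $A(b)$ exactly when $z\cdot a$ is a fact of $A(b-\Lambda z)$. Suppose $(b-\Lambda z)_v\ne0$. Then $v$ lies in a giant component, so some edge $y$ at $v$ is outside $W_a$. Shifts that vanish off $y$ fix $z\cdot a$, and by (4) they permute the sets $A_v(t)$, $t\in\mathbb Z_p$, transitively. So membership of $z\cdot a$ in $A_v(t)$ does not depend on $t$. Hence $a$ is a fact of $A$ exactly when $z\cdot a$ is a fact of $A(0)$. This proves $I(A)\subseteq\alpha$.

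Put $\beta=\{z\cdot l: l\in\alpha,\ z\in Z(W_l)\}$. Then $\beta\subseteq N$, so by monotonicity $\beta$ is not accepted. Write $g[X]$ for the value of gate $g$ on a set $X$. We show by induction on $g$ that
$$g[\alpha]=(z\cdot g)[\beta]\quad\text{for all }z\in Z(W_g).\tag{5}$$

Let $g$ be a literal $l$. If $l\in\alpha$, then $z\cdot l\in\beta$. Conversely, suppose $z\cdot l=z'\cdot l'$ with $l'\in\alpha$ and $z'\in Z(W_{l'})$. Then $W_{l'}=W_l$. For every $z''\in Z(W_l)$, the vector $z''-z+z'$ lies in the affine space $Z(W_l)$. So $z''\cdot l=(z''-z+z')\cdot l'\in N$, and $l\in\alpha$.

Let $g$ be any other gate. Group its inputs $g'$ according to the set $W=W_{g'}$. For each $W$ with $|W|\le k$, Lemma 4(a) gives $z_W\in Z(W_g\cup W)$ that agrees with $z$ on $W_g$. Then $z_W\cdot g=z\cdot g$. So $z_W$ maps the inputs of $g$ with set $W$ bijectively onto the inputs of $z\cdot g$ with set $W$. Since $z_W\in Z(W)$, the induction hypothesis shows that this bijection preserves values. Thus $g$ on $\alpha$ and $z\cdot g$ on $\beta$ have equally many true inputs, and (5) follows.

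Every shift fixes the output gate. By (5), $\alpha$ is not accepted. ∎

*Proof of Proposition 3(b).* Put $d=\lfloor\theta D/(49k)\rfloor-r$. Let $\mathcal A_i$ consist of the forced sets of the positions with $|Y|\le(r+i)k$. Lemma 5 gives (D1).

For (D2), let $\bar l\notin\alpha$. Some $z\in Z(W_l)$ has $z\cdot l\in N$. Apply Lemma 4(b) to $z$ and $W_l$. The spaces shrink, so the new forced set contains $\alpha$. All their members agree with $z$ on $W_l$, so it also contains $l$.

For (D3), let $X\subseteq\alpha$ with $|X|\le r$. Put $W=\bigcup_{l\in X}W_l$ and choose $z\in Z(W)$. Then $z\cdot X\subseteq N$. The vector $z$ also lies in the space $Z(W)$ of the initial position. Applying Lemma 4(b) there gives a member of $\mathcal A_0$ that contains $X$.

Since $2rk\le\theta$, we have $d\ge(\theta/k)(D/49-1)=\Omega(\sqrt{n\ell}/c)$. Lemma 2 gives the bound, after decreasing $\varepsilon$ if necessary. ∎

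### A.4 Proof of Proposition 4

*Proof of part (a).* Write $\mathit{in}(u)$ for the input atoms. Take the clauses
$$\neg\mathit{in}(u)\vee\bigvee_v m(u,v),\qquad\neg m(u,v)\vee\neg\mathit{in}(v),\qquad\neg m(u,v)\vee\neg m(u',v)\quad(u\ne u').$$
They encode *Half*. When $|U|=2n/3$, resolving with the input literals gives the pigeonhole clauses for $2n/3$ pigeons and $n/3$ holes.

Maciel et al. (2002) showed that these clauses have refutations of size $2^{(\log n)^{O(1)}}$ in resolution with conjunctions of $(\log n)^{O(1)}$ literals. Add an atom, with its defining clauses, for every conjunction of at most that many literals. The encoding remains symmetric and has quasi-polynomial size. The refutation becomes an ordinary resolution refutation with polynomial overhead. We turn it into a run as in the proof of Proposition 3(a). ∎

*Proof of part (b).* Put $k=\lceil\log s\rceil$ and $d=\lfloor n/(3k)\rfloor-3r$. If $d<0$, the claim is immediate. Otherwise $k\le n/9$, so $\binom nk>s$, and every atom and gate has a support of at most $k$ points. Below, all supports have at most $k$ points.

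Fix $U'\subseteq[n]$ with $|U'|=n/2$ and a model $N\supseteq I(U')$. Call an injection *faithful on $S$* if it maps $S\cap U$ into $U'$ and $S\setminus U$ into the complement of $U'$. The sets $U$, $U'$ and their complements each have at least $n/3$ elements. So a faithful partial injection can be extended faithfully to include prescribed points in its domain or range, as long as it has at most $n/3$ points in all. It can then be completed to an even permutation. Every faithful extension below has at most $(3r+d)k\le n/3$ points.

Let $\rho$ be a faithful partial injection. A permutation is *admissible* for $g$ if it is even, extends $\rho$, and is faithful on some support of $g$. Let $\alpha_\rho$ be the set of literals $l$ such that $\pi l\in N$ for all $\pi$ admissible for $l$. Let $\mathcal A_i$ consist of the sets $\alpha_\rho$ with $|\operatorname{dom}\rho|\le(r+i)k$.

Admissible permutations exist, so $\alpha_\rho$ is consistent. Every support of $\mathit{in}(u)$ contains $u$, so $I(U)\subseteq\alpha_\rho$. We show by induction on $g$ that $g[\alpha_\rho]=1$ implies $(\pi g)[N]=1$ for every admissible $\pi$. For literals this is the definition. For other gates, let $\pi$ be faithful on the support $S$ of $g$.

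*Case 1.* The gate $g$ is a disjunction. Take an input $g'$ that is true on $\alpha_\rho$. Choose $\pi'$ admissible for $g'$ that agrees with $\pi$ on $S$. Then $\pi'g'$ is an input of $\pi'g=\pi g$, and it is true on $N$.

*Case 2.* The gate $g$ is a conjunction. Take any input $g''$ of $\pi g$, with support $S''$. Choose an even $\pi'$ that agrees with $\pi$ on $\operatorname{dom}\rho\cup S$ and is faithful on $\pi'^{-1}(S'')$. Then $g'=\pi'^{-1}g''$ is an input of $g$, and $\pi'$ is admissible for it. Since $g'$ is true on $\alpha_\rho$, the gate $g''$ is true on $N$.

The checker does not accept $N$, so it does not accept $\alpha_\rho$. This proves (D1).

For (D2), let $\bar l\notin\alpha_\rho$. Some admissible $\pi$, faithful on a support $S$ of $l$, has $\pi l\in N$. Replace $\rho$ by the restriction of $\pi$ to $\operatorname{dom}\rho\cup S$.

For (D3), let $X\subseteq\alpha_\rho$ with $|X|\le r$, and let $S$ be a union of supports, one for each literal of $X$. Choose an even $\pi\supseteq\rho$ that is faithful on $S$. The restriction of $\pi$ to $S$ gives a member of $\mathcal A_0$ that contains $X$.

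By Lemma 2, $\log L\ge d$. Hence $(3r+1+\log L)k>n/3$, which proves the claim. ∎
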